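# The Minimax Generalization Error for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a policy from one batch of trajectories with $T+1$ decisions. The dynamics may be non-Markovian, and all that is known of the exploration policy is that it gives each action probability at least $1/L$. Suppose each approximation space has at most $N$ members and contains the optimal Q-function. We show that, up to a universal constant, $L^{T+1}\log(N/\delta)/\varepsilon^2$ trajectories are necessary and sufficient for generalization error $\varepsilon$ with confidence $1-\delta$. No further factor depending on the horizon appears. The upper bound is attained by a new incremental form of Q-learning and extends to infinite and misspecified spaces. Least squares Q-learning needs $4^T$ times as many trajectories in the worst case. It can also magnify a uniform approximation error exponentially in $T$, which the new algorithm does not.

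**Keywords:** multistage decisions; reinforcement learning; batch data; minimax rates

## 1. Introduction

Treating a chronic illness involves a sequence of decisions, each of which may depend on the patient's whole record. The evidence for making these decisions is often a fixed set of $n$ records from a trial or from clinical practice. In the second case the probabilities with which treatments were chosen are unknown. Q-learning suits this problem because it uses neither these probabilities nor a model of the dynamics. It needs only an approximation space for the optimal Q-function at each time $t=0,\dots,T$.

Murphy (2005, Theorem 1) bounded the generalization error of batch Q-learning in this setting. She assumed that every action has exploration probability at least $1/L$, and that the initial distribution of interest has density at most $M$ relative to that of the training set. For spaces of size $N$ containing the optimal Q-functions, her bound guarantees error $\varepsilon$ with a sample size of order
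$$M^4L^2(16L)^{2(T+2)}\,\varepsilon^{-4}\log(N/\delta),$$
apart from factors polynomial in $T$. When the spaces are misspecified, her bound has an approximation term whose weights grow exponentially with time.

This paper makes three contributions under the same assumptions. First, we introduce *balanced Q-learning*, for which
$$n\asymp M L^{T+1}\,\varepsilon^{-2}\log(N/\delta)$$
trajectories suffice, and we prove that no algorithm can do with fewer. The two bounds match in $M,L,T,N,\varepsilon$ and $\delta$ simultaneously. The lower bound holds even if the exploration policy is known.

Second, we reduce the approximation term. A uniform approximation error $\alpha$ at time $t$ costs at most a constant times $(t+1)\alpha$, whatever the values of $L$ and $M$. The algorithm need not know $\alpha$.

Third, we find the exact worst case sample size of Murphy's least squares algorithm. It is $4^T$ times the optimal one.

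Much of the theory since 2005 uses additional structure. Sample sizes of order $\varepsilon^{-2}$ are known for spaces closed under the Bellman operator (Chen and Jiang, 2019; Duan, Jin and Li, 2021), and Xi and Xie (2026) obtain sharp horizon dependence in that case. Oh, Qian and Cheung (2022) treat penalized regression models. Without closure, errors can grow geometrically (Wang, Foster and Kakade, 2021). For arbitrary finite spaces, the tournament of Xie and Jiang (2021) needs order $\varepsilon^{-4}$ samples and multiplies the uniform approximation error by the square root of a coverage coefficient. It also requires a bound on transition densities that generally fails when the state is the whole history.

If the exploration policy is known, one can instead search over policies by importance sampling (Kearns, Mansour and Ng, 2000; Peshkin and Shelton, 2002). Bernstein's inequality and a union bound over the $N^{T+1}$ greedy policies then give the right exponential term, with an extra factor of up to $(T+1)^3$. Our bound removes this factor and does not need the exploration probabilities. Xiao et al. (2022) proved a lower bound for passively collected tabular data that is exponential in the horizon and proportional to $\varepsilon^{-2}\log(1/\delta)$. Our lower bounds use the same combination lock device. To our knowledge, no earlier upper bound for general approximation spaces matches the lower bound up to a constant.

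Section 2 sets out notation and Section 3 describes the algorithms. Section 4 relates the generalization error to errors in the Q-functions. Section 5 contains the main results.

## 2. Preliminaries

A trajectory is $(O_0,A_0,\dots,A_T,O_{T+1})$, and $H_t=(O_0,A_0,\dots,A_{t-1},O_t)$ is the history at time $t$. Actions lie in a finite set $\mathcal A$ with at least two elements. The reward $R_t\in[0,1]$ is a function of $H_{t+1}$. The training set consists of $n$ independent, identically distributed trajectories with their rewards, and for convenience $n$ is even. We write $E$ and $\|\cdot\|$ for the expectation and $L_2$ norm under the training distribution, and $E_n$ and $\|\cdot\|_n$ for their empirical versions. The letter $C$ denotes universal constants.

A policy $\pi$ assigns probabilities $\pi_t(a\mid h)$ to the actions at each history. Its value is $V_\pi(o)=E_\pi[\sum_{t=0}^TR_t\mid O_0=o]$. Set $V^*_{T+1}=0$ and
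$$Q_t^*(H_t,A_t)=E[R_t+V^*_{t+1}(H_{t+1})\mid H_t,A_t],\qquad V_t^*(h)=\max_aQ_t^*(h,a).$$
For a distribution $F$ of initial observations, the average generalization error is
$$\operatorname{Gen}(\pi)=\int \big(V_0^*(o)-V_\pi(o)\big)\,dF(o).$$
Let $F_0$ be the training distribution of $O_0$ and $p_t$ the exploration policy. Throughout we assume
$$p_t(a\mid h)\ge 1/L\quad\text{for all }t,h,a,\qquad dF/dF_0\le M.\tag{1}$$
In particular $L\ge2$. Put
$$\Lambda_t=ML^{t+1},\qquad B_t=T-t+1,\qquad \omega_t=\frac1{B_t(B_t+1)},$$
so that $\sum_{t=0}^T\omega_t<1$.

The approximation space $\mathcal Q_t$ consists of functions of $(h,a)$ with values in $[0,B_t]$. Truncating a space to this range increases neither its covering numbers nor its distance from $Q_t^*$. For infinite spaces we make the customary measurability assumptions on suprema and selections.

A *$\gamma$-cover* of $\mathcal Q_t$ on histories $h_1,\dots,h_m$ is a subset of $\mathcal Q_t$ that approximates every member to within $\gamma$ in the distance $m^{-1}\sum_i\max_a|Q-Q'|(h_i,a)$. Let $\mathcal N_t(\gamma)$ be the size of the smallest such cover, maximized over all sequences of $m\le2n$ histories. In terms of the $L_1$ covering numbers used by Murphy,
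$$\mathcal N_t(\gamma)\le\max_{m\le 2n}N_1\big(\gamma/(2|\mathcal A|),\mathcal Q_t,|\mathcal A|m\big).$$
Given $\delta\in(0,1)$, fix positive numbers $d_t$ satisfying
$$d_t\ge\log\frac{16\,\mathcal N_t(B_td_t/n)}{\delta\,\omega_t^3},\tag{2}$$
and abbreviate $\mathcal N_t=\mathcal N_t(B_td_t/n)$. Note that $d_t>4$. Define
$$r_t=B_t\sqrt{d_t/n},\qquad \eta_t=\Lambda_t^{1/2}r_t,\qquad \eta=\sum_{t=0}^T\eta_t.\tag{3}$$

## 3. Batch Q-Learning and Balanced Q-Learning

Murphy's batch Q-learning sets $Q_{T+1}=0$ and, for $t=T,\dots,0$, chooses $Q_t\in\mathcal Q_t$ to minimize
$$Err_{n,Q_{t+1}}(Q_t)=E_n\Big[\big(R_t+\max_aQ_{t+1}(H_{t+1},a)-Q_t(H_t,A_t)\big)^2\Big].$$
It returns the greedy policy.

Balanced Q-learning differs in two ways. It keeps weights on the members of each space and predicts a point at which their influences cancel. Its policy also randomizes among nearly tied actions, on a scale proportional to the probability that the policy gave to its own earlier actions.

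For a tolerance $\kappa\ge0$ and a number $s\ge0$, define a loss and its derivative in $x$:
$$U_\kappa(x,s)=\big((|x|-\kappa)^+\big)^2+\big((x-\kappa-s)^+\big)^2,$$
$$\psi_\kappa(x,s)=2\operatorname{sgn}(x)(|x|-\kappa)^++2(x-\kappa-s)^+.$$
The loss is convex in $x$ and nonincreasing in $\kappa$, and
$$|\psi_\kappa(x,s)|\le4|x|,\qquad \psi_\kappa(x,s)^2\le8U_\kappa(x,s).\tag{4}$$
For $c\ge0$ and real $e$,
$$U_{\kappa+c}(x+e,s)^{1/2}\le U_\kappa(x,s)^{1/2}+\sqrt2\,(|e|-c)^+,\tag{5}$$
because each of the two positive parts increases by at most $(|e|-c)^+$.

Set $m=n/2$, $\zeta_t=\eta\omega_t/(t+1)$ and $\beta_t=\eta_t/(32B_t^2\eta)$.

**Initial weights.** Let $\mathcal G_t$ be a $(B_td_t/n)$-cover of $\mathcal Q_t$ on the first $m$ trajectories, of size at most $\mathcal N_t$. For $g\in\mathcal G_t$ and $j=0,1,2,\dots$, put
$$\rho_t(g,j)=\frac1{|\mathcal G_t|(j+1)(j+2)}.$$

**From weights to a policy.** Positive weights determine estimates $q_t(h,a)\in[0,B_t]$, allocations $s_t(h,a)\ge0$ and budgets $\tau_t(h)$, recursively forward in time. Put $\tau_0=\eta$ and $\tau_{t+1}(H_{t+1})=s_t(H_t,A_t)$. At each history $h$ require
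$$\sum_{g,j}\rho_t(g,j)\,\psi_{j\zeta_t}\big(g(h,a)-q_t(h,a),\,s_t(h,a)\big)=0\quad\text{for every }a,\tag{6}$$
and, for some real $\nu$ depending on $h$,
$$s_t(h,a)=(q_t(h,a)-\nu)^+,\qquad \sum_as_t(h,a)=\tau_t(h).\tag{7}$$
The associated policy is $\pi_t(a\mid h)=s_t(h,a)/\tau_t(h)$, with an arbitrary choice when $\tau_t(h)=0$. Write $\hat V_t(h)=\max_aq_t(h,a)$ and $\hat V_{T+1}=0$.

To see that (6) and (7) can be solved, fix $a$ and an allocation $s$. The left side of (6) is continuous and strictly decreasing in $q$, nonnegative at $q=0$ and nonpositive at $q=B_t$. Its root $q_a(s)$ is continuous and nonincreasing in $s$. Take the unique maximizer of the strictly concave function
$$\sum_a\int_0^{s_a}(q_a(z)-z)\,dz\qquad\text{over }s_a\ge0,\quad\sum_as_a=\tau_t(h).$$
The optimality conditions give a $\nu$ with $q_a(s_a)-s_a\le\nu$, with equality when $s_a>0$. This is (7).

**Update.** Process the remaining $m$ trajectories one at a time. For each, use the current weights to compute
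$$Z_t(g,j)=\psi_{j\zeta_t}\big(g(H_t,A_t)-q_t(H_t,A_t),\,s_t(H_t,A_t)\big)\,\big(R_t+\hat V_{t+1}(H_{t+1})-q_t(H_t,A_t)\big).$$
Then set, for all $t,g,j$,
$$\rho_t(g,j)\leftarrow\rho_t(g,j)\big(1+\beta_tZ_t(g,j)\big).\tag{8}$$
By (4), $|\beta_tZ_t|\le1/8$, so the weights stay positive. By (6), they continue to sum to one.

**Output.** Let $\pi^{(i)}$ be the policy in force just before the $i$th update. The output $\hat\pi$ draws $i$ uniformly from $\{1,\dots,m\}$ at the start of a trajectory and follows $\pi^{(i)}$. Thus $\operatorname{Gen}(\hat\pi)=m^{-1}\sum_i\operatorname{Gen}(\pi^{(i)})$.

Several ingredients are borrowed. Predicting so that a mixture of tests cannot gain, as in (6), is defensive forecasting (Vovk, Takemura and Shafer, 2005). Update (8) is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), and the final averaging is the usual online-to-batch conversion. Comparing candidates in pairs appears in Xie and Jiang (2021), and van der Laan, Syrgkanis and Kallus (2026) test temporal differences against differences of candidates. Amortila, Cao and Krishnamurthy (2024) ignore small disagreements to prevent the magnification of misspecification in regression. At a fixed budget, (7) is the sparsemax rule (Martins and Astudillo, 2016). The new element is the coupling of the loss $U$ to a budget that is divided along the history.

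## 4. Generalization Error

Let $\mu_t$ be the sum, over all action sequences $(a_0,\dots,a_{t-1})$, of the law of $H_t$ when $O_0\sim F$ and these actions are taken. For a policy $\pi$, let $w_t(h)\le1$ be the product of the probabilities that $\pi$ gives to the actions in $h$. Then $w_t\,d\mu_t$ is the law of $H_t$ under $F$ and $\pi$. The first lemma restates the advantage identity (Kakade, 2003; Murphy, 2005, Lemma 1) and the usual change of measure.

**Lemma 1.** *For every policy $\pi$,*
$$\operatorname{Gen}(\pi)=\sum_{t=0}^T\int w_t(h)\sum_a\pi_t(a\mid h)\big(V_t^*(h)-Q_t^*(h,a)\big)\,d\mu_t(h).\tag{9}$$
*For nonnegative functions $\varphi$,*
$$\int\varphi\,d\mu_t\le\Lambda_{t-1}E\varphi(H_t),\qquad E\sum_a\varphi(H_t,a)\le L\,E\varphi(H_t,A_t).\tag{10}$$

**Proof.** The $t$th term of (9) is the expectation of $V_t^*-R_t-V_{t+1}^*$ under $F$ and $\pi$, and these terms telescope. By (1), the training law of $H_t$ dominates $\mu_t/(ML^t)$. The last inequality follows from $Lp_t\ge1$. ∎

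The next lemma concerns a single decision.

**Lemma 2.** *Let $q,g\in\mathbb R^{\mathcal A}$, $\nu\in\mathbb R$ and $k\ge0$. Put*
$$s_a=(q_a-\nu)^+,\quad \tau=\sum_as_a,\quad S=\tau^2-\sum_as_a^2,\quad x_a=g_a-q_a,\quad D=\max g-\max q,$$
$$G=\sum_aU_k(x_a,s_a)-U_k(D,\tau),\qquad \operatorname{Reg}=\sum_as_a(\max g-g_a).$$
*Then $G\ge0$, and*
$$\operatorname{Reg}\le2k\tau+8S+2G,\tag{11}$$
$$\operatorname{Reg}\le2k\tau+S+2\tau\Big(\sum_aU_k(x_a,s_a)\Big)^{1/2}.\tag{12}$$

**Remark.** Inequality (11) charges the cost of a decision to two quantities that telescope over time. One is the decrease $S$ in the squared budget. The other is the decrease $G$ in the loss on passing from Q-functions to their maximum. This is what prevents a factor of $T$ from appearing.

**Proof.** Let $a^*$ maximize $g$ and let $\hat a$ maximize $q$. Write
$$\theta=s_{\hat a}=\max_as_a,\qquad \ell_a=\max g-g_a,\qquad b=q_{\hat a}-q_{a^*}.$$
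Then
$$b\ge\theta-s_{a^*}\ge0,\qquad x_{a^*}=D+b,\qquad S=\sum_as_a(\tau-s_a)\ge\tau(\tau-\theta).$$
If $s_a>0$, then $\ell_a=D+\theta-s_a-x_a$. We also have
$$|D|\le\max_a|x_a|\le k+\Big(\sum_aU_k(x_a,s_a)\Big)^{1/2}$$
and $\sum_as_a(\theta-s_a)\le S$. Together these give (12). The same expression for $\ell_a$ gives, for every $a$,
$$s_a\ell_a\le s_a(D+\theta)+x_a^2/4.\tag{13}$$

We prove $G\ge0$ and (11) first for $k=0$, where $U_0(x,s)=x^2+((x-s)^+)^2$.

*Case $D\ge0$.* Put $\sigma=\tau-s_{a^*}$. Since $x_{a^*}=D+b$ and $x_{a^*}-s_{a^*}\ge D-\tau+\sigma$,
$$G\ge b^2+2\sigma(D-\tau)^++\sum_{a\ne a^*}x_a^2\ge0.$$
We claim that $\sigma\tau\le4S+b^2$. If $s_{a^*}=\theta$, then $\sigma\tau\le S$. Otherwise $a^*\ne\hat a$, so $s_{a^*}\le\tau-\theta$ and
$$\tau=(\tau-\theta)+s_{a^*}+(\theta-s_{a^*})\le2(\tau-\theta)+b.$$
Hence $\tau^2\le2S+\tau b\le2S+(\tau^2+b^2)/2$, which proves the claim. Summing (13) over $a\ne a^*$ now gives
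$$\operatorname{Reg}\le\sigma(D-\tau)^++2\sigma\tau+\tfrac14\sum_{a\ne a^*}x_a^2\le8S+2G.$$

*Case $D<0$.* Put $\ell=\ell_{\hat a}$. Since $x_{\hat a}=D-\ell$ and $U_0(D,\tau)=D^2$,
$$G\ge\ell^2+2|D|\ell+\sum_{a\ne\hat a}x_a^2\ge0.$$
By (13), $\sum_{a\ne\hat a}s_a\ell_a\le\theta(\tau-\theta)+G/4\le S+G/4$. It remains to bound $\theta\ell$. If $\ell>0$, then $a^*\ne\hat a$, so $s_{a^*}^2\le\tau(\tau-\theta)\le S$. Also $\theta\le b+s_{a^*}=x_{a^*}+|D|+s_{a^*}$. Therefore
$$\theta\ell\le\ell^2+|D|\ell+\tfrac12x_{a^*}^2+\tfrac12s_{a^*}^2\le G+S/2,$$
and (11) follows.

For general $k$, put $x_a'=\operatorname{sgn}(x_a)(|x_a|-k)^+$ and $g'=q+x'$. Let primes denote the quantities for $g'$ with zero tolerance. Then $U_0(x'_a,s_a)=U_k(x_a,s_a)$ and $|g'_a-g_a|\le k$. So $|D'-D|\le k$, and (5) gives $U_k(D,\tau)\le U_0(D',\tau)$. Thus $G\ge G'\ge0$ and $\operatorname{Reg}\le\operatorname{Reg}'+2k\tau$. ∎

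**Lemma 3.** *Let $q_t,s_t,\tau_t$ and $\pi$ be constructed as in Section 3 from any fixed weights. For tolerances $k_t\ge0$ define*
$$u_t=\Lambda_tE\,U_{k_t}(Q_t^*-q_t,\,s_t),\qquad v_t=\Lambda_{t-1}E\,U_{k_t}(V_t^*-\hat V_t,\,\tau_t),$$
*where the functions are evaluated at $(H_t,A_t)$ or $H_t$. Then $u_t\ge v_t$, and for every $t_0\in\{0,\dots,T+1\}$,*
$$\operatorname{Gen}(\pi)\le8\eta+2\sum_{t=0}^Tk_t+2\sum_{t<t_0}\sqrt{u_t}+\frac2\eta\sum_{t=t_0}^T(u_t-v_t).\tag{14}$$

**Proof.** Apply Lemma 2 at each history with $g=Q_t^*(h,\cdot)$ and $k=k_t$, obtaining functions $\operatorname{Reg}_t$, $S_t$ and $G_t$. By induction $\tau_t=\eta w_t$. Hence (9) reads
$$\operatorname{Gen}(\pi)=\eta^{-1}\sum_t\int\operatorname{Reg}_t\,d\mu_t,$$
and $\int\tau_t\,d\mu_t=\eta$.

Since $\int\sum_as_t(h,a)^2d\mu_t=\int\tau_{t+1}^2d\mu_{t+1}$, telescoping gives $\sum_t\int S_t\,d\mu_t\le\eta^2$. Since $G_t\ge0$, (10) gives
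$$0\le\int G_t\,d\mu_t\le\Lambda_{t-1}EG_t\le u_t-v_t.$$
Finally, Jensen's inequality, $w_t\le1$ and (10) give
$$\int w_t\Big(\sum_aU_{k_t}(Q_t^*-q_t,s_t)\Big)^{1/2}d\mu_t\le\sqrt{u_t}.$$
Now use (12) for $t<t_0$ and (11) for $t\ge t_0$. ∎

## 5. Finite Sample Bounds on the Average Generalization Error

We measure the approximation error at time $t$ by
$$\alpha_t=\inf_{Q\in\mathcal Q_t,\ c\ge0}\Big\{c+\Lambda_t^{1/2}\big\|(|Q-Q_t^*|-c)^+\big\|\Big\}.$$
For every $Q\in\mathcal Q_t$, it is at most both $\sup|Q-Q_t^*|$ and $\Lambda_t^{1/2}\|Q-Q_t^*\|$.

**Theorem 1.** *Assume (1) and (2). With probability at least $1-\delta$, balanced Q-learning returns a policy satisfying*
$$\operatorname{Gen}(\hat\pi)\le C\sum_{t=0}^T(T-t+1)\sqrt{\frac{ML^{t+1}d_t}{n}}+C\sum_{t=0}^T(t+1)\,\alpha_t .$$

**Remarks.**

1. Suppose $|\mathcal Q_t|\le N$ and $Q_t^*\in\mathcal Q_t$ for every $t$, and let $\delta\le1/2$. Take $d_t=\log(16N/\delta)+3\log(B_t(B_t+1))$. We have $L^{t+1}\le L^{T+1}2^{-(B_t-1)}$, and the series $\sum_{b\ge1}b\,2^{-b/2}\sqrt{\log(b+1)}$ converges. The theorem therefore gives
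$$\operatorname{Gen}(\hat\pi)\le C\varepsilon_n,\qquad \varepsilon_n:=\sqrt{\frac{ML^{T+1}\log(N/\delta)}{n}}.\tag{15}$$
Here $N$ is the size of a single space. The number of candidate sequences may be $N^{T+1}$.

2. Suppose each space has pseudo-dimension at most $p\ge1$, as for the truncated linear models and neural networks in Murphy's examples. Theorem 18.4 of Anthony and Bartlett (1999) gives $N_1(\gamma,\mathcal Q_t,\cdot)\le e(p+1)(2eB_t/\gamma)^p$. Then (15) holds with $p\log(|\mathcal A|n)$ in place of $\log N$.

3. Murphy expresses approximation error through functions $\tilde Q_t\in\mathcal Q_t$ and the Q-functions $Q_{\tilde\pi,t}$ of their greedy policy $\tilde\pi$. With $x_t=\Lambda_t^{1/2}\|\tilde Q_t-Q_{\tilde\pi,t}\|$, her term equals $2\sqrt M\sum_t(4^{t+1}-1)x_t$. Put $y_t=\Lambda_t^{1/2}\|\tilde Q_t-Q_t^*\|$. The Bellman equations and (10) give $y_t\le x_t+x_{t+1}+y_{t+1}$, where $x_{T+1}=y_{T+1}=0$. Hence
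$$\sum_t(t+1)\alpha_t\le\sum_t(t+1)(t+2)x_t.$$
In her measure of error, quadratic weights thus replace exponential ones. For uniform errors, the factor $\Lambda_t^{1/2}$ disappears as well.

**Proof of Theorem 1.** We bound the quantities in Lemma 3, averaged over the $m$ rounds.

*Comparison functions.* Fix nonrandom $\tilde Q_t\in\mathcal Q_t$ and $c_t\ge0$ such that
$$c_t+b_t\le\alpha_t+\zeta_t,\qquad b_t:=\Lambda_t^{1/2}\big\|(|\tilde Q_t-Q_t^*|-c_t)^+\big\|.$$
The cover contains a $g_t$ whose squared empirical $L_2$ distance from $\tilde Q_t$ on the first $m$ trajectories is at most $B_t\cdot B_td_t/n=r_t^2$. By Lemma A1, outside an event of probability $\delta\omega_t/4$, we have $\|g_t-\tilde Q_t\|\le9r_t$. Condition on a first half of the sample for which this holds for all $t$. With $e_t=g_t-Q_t^*$,
$$\Lambda_t^{1/2}\big\|(|e_t|-c_t)^+\big\|\le b_t':=b_t+9\eta_t.\tag{16}$$

*Tolerances.* Starting from $k_{T+1}=0$, define
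$$j_t=\lceil(k_{t+1}+c_t)/\zeta_t\rceil,\qquad \kappa_t=j_t\zeta_t,\qquad k_t=\kappa_t+c_t.$$
Then $k_{t+1}\le k_t\le k_{t+1}+2c_t+\zeta_t$. Put $\Gamma=\sum_tk_t$ and $\chi=1+\Gamma/\eta$. Since $\sum_t(t+1)\zeta_t\le\eta$,
$$\Gamma\le\eta+2\sum_t(t+1)c_t.\tag{17}$$
Moreover $(t+1)j_t\zeta_t\le(t+1)k_t\le\Gamma$, so $j_t+1\le\chi/\omega_t$. Let $\rho_t^0$ be the initial weight of $(g_t,j_t)$. By (2),
$$\log\frac{2}{\delta\omega_t\rho_t^0}\le\log\frac{4\mathcal N_t\chi^2}{\delta\omega_t^3}\le d_t+2\log\chi\le d_t\chi.\tag{18}$$

*The effect of the updates.* Fix $t$. Let $Z_i$ be the value of $Z_t(g_t,j_t)$ in round $i$, and let $E^{(i)}$ denote expectation given all earlier trajectories. No weight exceeds one, so (8) gives $\prod_i(1+\beta_tZ_i)\le1/\rho_t^0$.

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. It follows by successive conditioning that
$$\prod_{i=1}^m(1+\beta_tZ_i)^{-1}\exp\big(\beta_tE^{(i)}Z_i-2\beta_t^2E^{(i)}Z_i^2\big)$$
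has expectation at most one. By Markov's inequality and (18), outside an event of probability $\delta\omega_t/2$,
$$\sum_i\big(\beta_tE^{(i)}Z_i-2\beta_t^2E^{(i)}Z_i^2\big)\le d_t\chi.\tag{19}$$
The excluded events have total probability less than $\delta$. Assume from now on that (19) holds for all $t$.

*A one-step inequality.* Write $\bar E=m^{-1}\sum_iE^{(i)}$, where the $i$th term uses the functions of round $i$. Let $u_t,v_t$ be the quantities of Lemma 3 with $\bar E$ in place of $E$, and let $v_{T+1}=0$. Then $u_t\ge v_t$. By concavity of the square root, (14) holds for $\hat\pi$. Put $D_{t+1}=V_{t+1}^*-\hat V_{t+1}$ and
$$\tilde u_t=\Lambda_t\bar E\,U_{\kappa_t}(g_t-q_t,\,s_t),\qquad \tilde v_t=\Lambda_t\bar E\,U_{\kappa_t}(D_{t+1}+e_t,\,s_t).$$
The difference between the first arguments is
$$(g_t-q_t)-(D_{t+1}+e_t)=(R_t+\hat V_{t+1}-q_t)-(R_t+V_{t+1}^*-Q_t^*).$$
The last bracket has mean zero given $(H_t,A_t)$, and $\psi_{\kappa_t}(g_t-q_t,s_t)$ is a function of $(H_t,A_t)$. So the convexity inequality $U(x)-U(y)\le\psi(x)(x-y)$ yields $\tilde u_t-\tilde v_t\le\Lambda_t\bar EZ$. By (4), $\Lambda_t\bar EZ^2\le8B_t^2\tilde u_t$. Using (19) and the definition of $\beta_t$,
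$$\tilde u_t-\tilde v_t\le\frac{\Lambda_td_t\chi}{m\beta_t}+16\beta_tB_t^2\tilde u_t=\frac{\eta_t}{\eta}\Big(64\chi\eta^2+\frac{\tilde u_t}2\Big).\tag{20}$$
Recall that $s_t(H_t,A_t)=\tau_{t+1}(H_{t+1})$, $\kappa_t\ge k_{t+1}+c_t$ and $k_t=\kappa_t+c_t$. Therefore (5), (16) and Minkowski's inequality give
$$\sqrt{\tilde v_t}\le\sqrt{v_{t+1}}+\sqrt2\,b_t',\qquad \sqrt{u_t}\le\sqrt{\tilde u_t}+\sqrt2\,b_t'.\tag{21}$$

*Summing over time.* Fix $t$, and put $W_t=\sum_{l=t}^Tb_l$. Consider the nonnegative sequence
$$0=v_{T+1},\ \tilde v_T,\ \tilde u_T,\ u_T,\ v_T,\ \dots,\ \tilde v_t,\ \tilde u_t,\ u_t,\ v_t,$$
and let $K$ be its largest term. Each step from $u_l$ to $v_l$ is nonincreasing. If $\sqrt y\le\sqrt z+c$ with $c\geq 0$, then $y-z\le2c\sqrt y$. So by (20) and (21), the upward steps of the sequence total at most
$$I=64\chi\eta^2+K/2+4\sqrt2\,(W_t+9\eta)\sqrt K.$$
The sequence starts at zero and stays nonnegative. Hence both $K$ and $\sum_{l\ge t}(u_l-v_l)$ are at most $I$. Also
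$$I\le64\chi\eta^2+32(W_t+9\eta)^2+\tfrac34K,$$
so that $I\le256\chi\eta^2+128(W_t+9\eta)^2$. We conclude that
$$\max\Big\{u_t,\ \sum_{l=t}^T(u_l-v_l)\Big\}\le C\max\{\chi\eta^2,W_t^2\}.\tag{22}$$

Let $t_0$ be the first index with $W_{t_0}^2\le\chi\eta^2$, where $W_{T+1}=0$. By (22), $\sqrt{u_t}\le CW_t$ for $t<t_0$, and $\sum_{t\ge t_0}(u_t-v_t)\le C\chi\eta^2$. Substituting in (14) and using (17),
$$\operatorname{Gen}(\hat\pi)\le C\Big(\eta+\Gamma+\sum_tW_t\Big)\le C\Big(\eta+\sum_t(t+1)(c_t+b_t)\Big)\le C\Big(\eta+\sum_t(t+1)\alpha_t\Big).\qquad∎$$

We now return to least squares. Like Murphy's theorem, the next result holds for all choices of functions at once and is stated in terms of the criterion that batch Q-learning minimizes.

**Theorem 2.** *Assume (1) and (2). With probability at least $1-\delta$, for all $Q_t,\tilde Q_t\in\mathcal Q_t$, $t=0,\dots,T$, any policy $\pi$ that is greedy for $Q_0,\dots,Q_T$ satisfies*
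$$\operatorname{Gen}(\pi)\le4\sum_{t=0}^T2^t\Lambda_t^{1/2}\Big[\sqrt{\big(Err_{n,Q_{t+1}}(Q_t)-Err_{n,Q_{t+1}}(\tilde Q_t)\big)^+}+29r_t+\|\tilde Q_t-Q_t^*\|\Big].$$

**Remark.** For batch Q-learning the first term in brackets vanishes. In the setting of (15), its error is therefore at most $C2^T\varepsilon_n$.

**Proof of Theorem 2.** Apply Lemma A1 to the classes $\{Q-Q_t^*\}$ and $\{\max_aQ-V_t^*\}$, with $Q\in\mathcal Q_t$. Outside an event of probability $\delta\omega_t/2$, the empirical and population norms differ by at most $8r_t$ on both classes.

Let $\xi_t=R_t+V_{t+1}^*-Q_t^*$. Given the $n$ values of $(H_t,A_t)$, the values of $\xi_t$ are independent and centered, and each lies in an interval of length $B_t$. Take a $(B_td_t/n)$-cover on these histories. By Hoeffding's inequality, outside an event of probability $2\mathcal N_te^{-2d_t}\le\delta\omega_t/2$, every $Q'$ in the cover has $|E_n\xi_t(Q'-Q_t^*)|\le r_t\|Q'-Q_t^*\|_n$. Approximating by a member of the cover gives
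$$|E_n\xi_t(Q-Q_t^*)|\le r_t\|Q-Q_t^*\|_n+2r_t^2\quad\text{for all }Q\in\mathcal Q_t.\tag{23}$$
Assume that all these bounds hold.

Fix $t$. Put $\Delta_t=Q_t-Q_t^*$, $e_t=\tilde Q_t-Q_t^*$ and $D=\max_aQ_{t+1}-V_{t+1}^*$. Let $z_t$ be the square root in the statement, and set $X=\|\Delta_t-D\|_n$ and $Y=\|D\|_n+\|e_t\|_n$. Expanding the two squared errors and using (23),
$$X^2\le\|e_t-D\|_n^2+z_t^2+2E_n\xi_t(\Delta_t-e_t)\le Y^2+z_t^2+2r_t(X+Y)+8r_t^2.$$
Completing the squares gives $X\le Y+z_t+5r_t$. Consequently
$$\|\Delta_t\|_n\le2\|D\|_n+\|e_t\|_n+z_t+5r_t.$$
By (10), $\|D\|\le\sqrt L\,\|\Delta_{t+1}\|$. Pass to population norms and write $y_t=\Lambda_t^{1/2}\|\Delta_t\|$, with $y_{T+1}=\eta_{T+1}=0$. Then
$$y_t\le2y_{t+1}+16\eta_{t+1}+21\eta_t+\Lambda_t^{1/2}(z_t+\|e_t\|),$$
and so
$$y_t\le\sum_{l\ge t}2^{l-t}\Lambda_l^{1/2}(z_l+29r_l+\|e_l\|).$$
At a greedy action, $V_t^*-Q_t^*\le2\max_a|\Delta_t|$. Lemma 1 and Jensen's inequality therefore give $\operatorname{Gen}(\pi)\le2\sum_ty_t$, which proves the result. ∎

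The last theorem shows that both (15) and the factor $2^T$ are sharp.

**Theorem 3.** *Let $L\ge2$, $M\ge1$, $N\ge2$ and $\delta\le1/8$, and let $\varepsilon_n$ be as in (15). Each statement below holds for problems with two actions that satisfy (1) and have $|\mathcal Q_t|\le N$.*

*(a) For every $T\ge0$, every $n$ and every algorithm, there is a problem with $Q_t^*\in\mathcal Q_t$ for all $t$ on which the error is at least $\min\{1,\varepsilon_n\}/96$ with probability greater than $\delta$. The algorithm may know the exploration policy and may return a randomized policy.*

*(b) For every $T\ge1$ and every $n$, there is a problem with ordered spaces containing the $Q_t^*$ on which batch Q-learning, taking the first minimizer in each space, has error at least $\min\{1,2^T\varepsilon_n\}/192$ with probability greater than $\delta$.*

*(c) For every $T\ge1$ and $\alpha\in(0,1]$, there is a problem with $Q_t^*\in\mathcal Q_t$ for $t<T$ and $\min_{Q\in\mathcal Q_T}\sup|Q-Q_T^*|\le\alpha$ on which batch Q-learning has error at least $\min\{1,2^T\Lambda_T^{1/2}\alpha\}/8$ with probability tending to one as $n\to\infty$.*

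**Remarks.**

1. Let $\varepsilon<1/192$. By (15) and (a), the minimax sample size is of order $ML^{T+1}\log(N/\delta)/\varepsilon^2$. By Theorem 2 and (b), the worst case sample size of batch Q-learning is of order $4^TML^{T+1}\log(N/\delta)/\varepsilon^2$.

2. On the problem in (c), Theorem 1 bounds the limiting error of balanced Q-learning by $C(T+1)\alpha$. The exponential magnification in Murphy's approximation term is therefore a real property of least squares, but it can be avoided.

**Proof of Theorem 3.** Fix an integer $d\ge1$, a number $\gamma\in(0,1/4]$ and signs $\sigma\in\{-1,1\}^d$. Under $F_0$, the observation $O_0$ equals each of $1,\dots,d$ with probability $1/(Md)$, and otherwise equals $0$. Let $F$ be uniform on $\{1,\dots,d\}$. The actions are $0$ and $1$, and the exploration policy takes action $1$ with probability $1/L$ at every step. The observations $O_1,\dots,O_T$ are constant.

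Say that $(H_t,A_t)$ is *on path $j$* if $O_0=j\ge1$ and $A_0=\dots=A_t=1$. If $(H_T,A_T)$ is on path $j$, let $O_{T+1}$ be Bernoulli with mean $y_j=1/2+\sigma_j\gamma$, and let $R_T=O_{T+1}$. Otherwise $O_{T+1}=0$. For $z\in[0,1]^d$ put
$$\operatorname{Ham}(z,\sigma)=\frac1d\sum_j\Big|z_j-\frac{1+\sigma_j}2\Big|.$$

(a) Take $\gamma=\min\{1,\varepsilon_n\}/12$, and take $d$ from Lemma A2. Let $R_T=1/2$ off the paths, and let all earlier rewards be zero. Let $\mathcal Q_t$ consist of the optimal Q-functions for the $2^d\le N$ choices of $\sigma$. Let $z_j$ be the probability that the returned policy takes action $1$ throughout when $O_0=j$. The error of this policy is exactly $\gamma\operatorname{Ham}(z,\sigma)$, and Lemma A2 gives the claim.

(b) Take $\gamma=\min\{2^{-T},\varepsilon_n\}/12$ and the same $d$. Define false values
$$x_{j,t}=1/2-\sigma_j2^{T-t}\gamma\in[1/4,3/4].$$
If $O_0=j\ge1$ and $A_0=0$, let $R_0=(y_j+x_{j,0})/2$. All rewards not yet specified are zero. Then $Q_t^*=y_j$ on path $j$, and $Q_t^*=0$ off the paths for $t\ge1$.

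Let $\mathcal Q_t$ consist of the $2^d$ functions that agree with $Q_t^*$ off the paths and equal either $y_j$ or $x_{j,t}$ on path $j$. Order each space lexicographically. For $t<T$ put the false value first, and for $t=T$ put $1/2-\gamma$ first.

The ordered space $\mathcal Q_T$ does not depend on $\sigma$, and the regression at time $T$ does not use $R_0$. Let $z_j$ indicate that this regression selects $1/2+\gamma$ on path $j$. Then $z$ is an estimator of the kind considered in Lemma A2. So for some $\sigma$, with probability greater than $\delta$, the false value is selected on at least $d/8$ paths.

The regressions separate over paths. Suppose $x_{j,t+1}$ is selected at time $t+1$. Then every response on path $j$ at time $t$ equals $x_{j,t+1}$, and
$$|x_{j,t+1}-x_{j,t}|=2^{T-t-1}\gamma<(2^{T-t-1}+1)\gamma=|x_{j,t+1}-y_j|.$$
Hence $x_{j,t}$ is selected at time $t$. The ordering is needed here only if the path has no data.

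At time zero, the value of action $0$ lies midway between $y_j$ and $x_{j,0}$. On each affected path the greedy policy therefore takes the wrong first action and loses at least $2^{T-1}\gamma$. Its error is at least $2^{T-1}\gamma/8$.

(c) Use the problem in (b) with $d=1$, either sign, and $\gamma=\min\{2^{-T},\Lambda_T^{1/2}\alpha\}/4$. Replace $\mathcal Q_T$ by two functions. The first equals $y_1$ on the path and $\alpha$ off it. The second equals $x_{1,T}$ on the path and zero off it.

The first function is uniformly within $\alpha$ of $Q_T^*$, and its squared $L_2$ distance from $Q_T^*$ is $\alpha^2(1-1/\Lambda_T)\ge\alpha^2/2$. The squared distance of the second is $4\gamma^2/\Lambda_T\le\alpha^2/4$. By the law of large numbers, the second is selected with probability tending to one. The argument in (b) then gives error at least $2^{T-1}\gamma$. ∎

## 6. Discussion

For finite, correctly specified spaces, the worst case sample size under (1) is now determined up to a universal constant. It has the same order as for a single decision in which one action is observed with probability $1/(ML^{T+1})$. Neither ignorance of the exploration policy nor the need to estimate $T+1$ separate Q-functions adds to this order. Least squares pays an additional exponential factor because each projection onto a nonconvex space can double the error it inherits.

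Balanced Q-learning has costs of its own. It needs the bounds $L$ and $M$, and it enumerates a cover of each space, which may be impractical for large models. Its policy is randomized. Fixing the random numbers in advance gives a deterministic policy, but the bound then holds on average over that choice. We have also not shown that the weights $t+1$ in the approximation term are the best possible.

## Appendix A

The two lemmas below adapt standard arguments to our notation. The first uses symmetrization, and the second uses the methods of Assouad and Le Cam.

**Lemma A1.** *Let $m\in\{n/2,n\}$. Let $\{\varphi_Q:Q\in\mathcal Q_t\}$ be functions of $(h,a)$ with $|\varphi_Q|\le B_t$ and $|\varphi_Q-\varphi_{Q'}|(h,a)\le\max_{a'}|Q-Q'|(h,a')$. With probability at least $1-\delta\omega_t/4$, the empirical norm on $m$ trajectories satisfies*
$$\big|\,\|\varphi_Q\|_m-\|\varphi_Q\|\,\big|\le8r_t\quad\text{for all }Q\in\mathcal Q_t.$$

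**Proof.** Put $r=\sqrt2\,r_t$, so that $5r<8r_t$ and $r^2\ge B_t^2d_t/m$. Let $\|\cdot\|'_m$ be the empirical norm on an independent sample of size $m$. For fixed $\varphi$ with $\|\varphi\|>0$,
$$E\big(\|\varphi\|_m'-\|\varphi\|\big)^2\le\frac{\operatorname{Var}(\varphi^2)}{m\|\varphi\|^2}\le\frac{B_t^2}m\le\frac{r^2}4.$$
The left side is zero if $\|\varphi\|=0$. So the probability that the lemma fails is at most twice the probability that $|\,\|\varphi_Q\|_m-\|\varphi_Q\|_m'|>4r$ for some $Q$.

Condition on the $m$ unordered pairs of corresponding trajectories, and take a $(B_td_t/n)$-cover on their $2m$ histories. Replacing $Q$ by its approximation changes the two norms by at most $2r_t\le2r$ in total. Thus some $\varphi$ from the cover has $|\,\|\varphi\|_m-\|\varphi\|'_m|>2r$. Let $z_i,z_i'$ be the values of $\varphi^2$ on the $i$th pair. Then
$$\Big|\sum_i(z_i-z_i')\Big|>2r\Big(m\sum_i(z_i+z_i')\Big)^{1/2}.$$
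The signs of the differences are independent and symmetric, and $\sum_i(z_i-z_i')^2\le B_t^2\sum_i(z_i+z'_i)$. By Hoeffding's inequality, the displayed event has probability at most $2\exp(-2mr^2/B_t^2)\le2e^{-d_t}$. The total failure probability is therefore at most $4\mathcal N_te^{-d_t}\le\delta\omega_t/4$. ∎

**Lemma A2.** *In the construction for Theorem 3, let $\gamma\le\min\{1,\varepsilon_n\}/12$. Take $d=\lfloor\log_2N\rfloor$ if $N\ge1/\delta$, and $d=1$ otherwise. For every possibly randomized function $z\in[0,1]^d$ of the training observations and actions, there is a $\sigma$ under which $\operatorname{Ham}(z,\sigma)\ge1/8$ with probability greater than $\delta$.*

**Proof.** A trajectory completes path $j$ with probability $1/(d\Lambda_T)$. The Kullback–Leibler divergence between the two Bernoulli laws is $2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. So for sign vectors differing in one coordinate, the divergence between the laws of the data satisfies
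$$\mathrm{KL}\le\frac{16n\gamma^2}{d\Lambda_T}\le\frac{\log(N/\delta)}{9d}.$$
We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the fact that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2).

If $N\ge1/\delta$, then $d\ge\frac14\log(N/\delta)$, so $\mathrm{TV}\le1/2$. For two sign vectors differing only at $j$, the expectations of $|z_j-(1+\sigma_j)/2|$ then sum to at least $1/2$. Averaging over $j$ and $\sigma$ shows that $\operatorname{Ham}$ has expectation at least $1/4$ under some $\sigma$. Since $\operatorname{Ham}\le1$, it is at least $1/8$ with probability at least $1/7>\delta$.

If $N<1/\delta$, then $\mathrm{KL}\le\frac14\log(1/\delta)$. Under one of the two signs, the test that compares $z_1$ with $1/2$ errs with probability at least $\delta^{1/4}/4$. This exceeds $\delta$ when $\delta\le1/8$, and an error implies $\operatorname{Ham}\ge1/2$. ∎
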